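# The Price of Unknown Moments: Horizon-Free Expert Algorithms for Heavy-Tailed Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with $K$ experts over $T$ rounds when the losses have moments of order $1+\epsilon$ bounded by an unknown $\theta$. The existing algorithms that adapt to $\theta$ in both adversarial and self-bounded environments pay $\log(KT)$ in place of $\log K$. Moulin, Esposito and van der Hoeven (2025) and Shibukawa and Ito (2026) asked whether this is necessary. We answer both questions. For finite variance, we give an anytime, scale-free algorithm with regret $O(\sqrt{\theta T\log K})$ in the worst case and $O(\theta\log(K)/\Delta_{\min})$ when the best expert leads by a gap $\Delta_{\min}$. More generally, one algorithm attains the optimal rates for all $\theta$ and all $\epsilon\ge\epsilon_0$, with $\log K$ replaced by $\log K+1/\epsilon_0$. We prove that the term $1/\epsilon_0$ is necessary, so no algorithm is optimal for every $\epsilon\in(0,1]$. Finally, when no lower bound on $\epsilon$ is available, the extra term can grow arbitrarily slowly, and the gap-dependent regret remains independent of $T$.

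## 1 Introduction

We consider prediction with expert advice (Vovk, 1990; Littlestone and Warmuth, 1994) with linear losses. In round $t$ the learner picks $p_t$ in the probability simplex $\mathcal P\subset\mathbb R^K$. A vector $\ell_t\in\mathbb R^K$ is then revealed, and the learner pays $\langle p_t,\ell_t\rangle$. Performance is measured by the pseudo-regret
$$
R_T=\max_{j\in[K]}R_T(j),\qquad R_T(j)=\mathbb E\Big[\sum_{t=1}^T\big(\langle p_t,\ell_t\rangle-\ell_t(j)\big)\Big].
$$
The losses may be unbounded. We assume only that their conditional moments of order $1+\epsilon$ are at most $\theta$.

Our goal is a *best-of-both-worlds* algorithm that is not told these parameters. It should have the minimax regret against an adversary, and regret that does not grow with $T$ when one expert is better than the others by a fixed gap.

Moulin et al. (2025) introduced this problem for $\epsilon=1$. One of their algorithms has regret $O(\sqrt{\theta T\log K})$. A second has regret $O(\sqrt{\theta T\log(KT)})$ in the worst case and $O(\theta\log(KT)/\Delta_{\min})$ under a gap. They ask whether the $\log T$ can be removed. Shibukawa and Ito (2026) extend both results to unknown $\epsilon\in(0,1]$, and remove the $\log T$ when $\epsilon$ and $\theta$ are both known. They ask whether the two optimal rates can be attained together without this knowledge, or whether adaptation must cost $\log T$.

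We show that the cost of adaptation is governed by the heaviest tail that the learner wishes to handle.

1. **An unknown $\theta$ costs only a constant factor.** For any chosen $\epsilon_0>0$, Algorithm 1 attains both optimal rates for all $\theta$ and all $\epsilon\in[\epsilon_0,1]$, with $\log K+1/\epsilon_0$ in place of $\log K$ (Theorem 2.3). The choice $\epsilon_0=1$ answers the question of Moulin et al.
2. **The term $1/\epsilon_0$ is necessary in both rates**, even for i.i.d. losses (Theorem 2.5). Hence the algorithm sought by Shibukawa and Ito does not exist, even if constants may depend on $\epsilon$.
3. **The $\log T$ is still avoidable over the whole range $\epsilon\in(0,1]$.** Algorithm 2 replaces it by an arbitrarily slowly growing function in the worst case. Its gap-dependent bound does not depend on $T$ (Theorem 2.6).

Section 2 states these results and Section 3 compares them with earlier work. Section 4 describes two obstacles to removing the horizon. Section 5 gives the algorithms and outlines their analysis, and Section 6 lists open problems. Complete proofs are in the appendices.

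## 2 Preliminaries and Results

Let $K\ge2$. Let $\mathcal F_t$ be the information available just before $\ell_t$ is drawn, which includes $p_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

**Assumption 2.1 (finite moments).** For some $\epsilon\in(0,1]$ and $\theta>0$, we have $\mathbb E_t|\ell_t(i)|^{1+\epsilon}\le\theta$ for all $t$ and $i$.

Throughout the paper we write
$$
\alpha=1+\epsilon,\qquad \kappa=\frac{\epsilon}{1+\epsilon}=1-\frac1\alpha .
$$
Gap-dependent bounds are stated for the self-bounded environments of Zimmert and Seldin (2021).

**Assumption 2.2 (self-bounded environment).** There are $\Delta_{\min}>0$, $C\ge0$ and an expert $i^\star$ minimizing $\mathbb E\sum_{t\le T}\ell_t(i)$ such that
$$
R_T\ge\Delta_{\min}\,\mathbb E\Big[\sum_{t=1}^T\big(1-p_t(i^\star)\big)\Big]-C .
$$

We need this inequality only for the algorithm being run. For i.i.d. loss vectors with a unique best expert it holds with $C=0$, and $\Delta_{\min}$ is the difference between the two smallest means.

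### 2.1 Moments of Order Bounded Away from One

Our main algorithm has a single integer parameter $L\ge\max\{4,\log K\}$. It does not use $T$, $\theta$, $\epsilon$, $\Delta_{\min}$ or $C$.

**Theorem 2.3.** *Under Assumption 2.1, Algorithm 1 guarantees*
$$
R_T\le108\,L^{\kappa}(\theta T)^{1/\alpha}.
$$
*If Assumption 2.2 also holds and $\epsilon\ge4/L$, then it also guarantees*
$$
R_T\le108\,L\Big(\frac{216\,\theta}{\Delta_{\min}}\Big)^{1/\epsilon}+108\,L^{\kappa}\Big(\frac{2\theta C}{\Delta_{\min}}\Big)^{1/\alpha}.
$$

To cover all $\epsilon\ge\epsilon_0$, take $L=\lceil\max\{4/\epsilon_0,\log K\}\rceil$. The case $\epsilon_0=1$ removes $\log T$ from every term of Theorem 2.4 of Moulin et al. (2025).

**Corollary 2.4.** *If $\mathbb E_t[\ell_t(i)^2]\le\theta$ for all $t$ and $i$, then Algorithm 1 with $L=\lceil\max\{4,\log K\}\rceil$ has $R_T=O(\sqrt{\theta T\log K})$. Under Assumption 2.2 it also has*
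$$
R_T=O\bigg(\frac{\theta\log K}{\Delta_{\min}}+\sqrt{\frac{C\theta\log K}{\Delta_{\min}}}\bigg).
$$

For each fixed $\epsilon_0$, these bounds match lower bounds of Shibukawa and Ito (2026) that hold even when $\epsilon$ and $\theta$ are known. For $K\ge4$ and $T\ge\log K$, they show that the minimax regret is $\Omega((\log K)^\kappa(\theta T)^{1/\alpha})$. For $\Delta_{\min}\le8^{-\kappa}\theta^{1/\alpha}$ and large $T$, they show that under Assumption 2.2 it is
$$
\Omega\big((\theta/\Delta_{\min})^{1/\epsilon}\log K+(\log K)^\kappa(\theta C/\Delta_{\min})^{1/\alpha}\big).
$$
The constants in these comparisons may depend on $\epsilon$. Theorem 2.3 is proved in Appendix B.

### 2.2 Moments of Arbitrary Order

Call an algorithm **$\epsilon_0$-consistent** if $R_T=o(\sqrt T)$ uniformly over the i.i.d. environments with $\max_i\mathbb E|\ell_t(i)|^{1+\epsilon_0}\le2$ and $\Delta_{\min}\ge1/2$. Any gap-dependent guarantee at exponent $\epsilon_0$ implies this property, even one with extra factors polylogarithmic in $T$.

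**Theorem 2.5.** *Fix $K\ge2$ and $\epsilon_0,\epsilon\in(0,1]$. Consider an $\epsilon_0$-consistent algorithm, which may be randomized and may know $T$. For every sufficiently large $T$ there are $\theta>0$ and an i.i.d. environment satisfying Assumption 2.1 with parameters $(\epsilon,\theta)$ on which both*
$$
R_T\ge\frac1{10}\Big(\frac1{\epsilon_0}\Big)^{\kappa}(\theta T)^{1/\alpha}
\qquad\text{and}\qquad
R_T\ge\frac1{16\,\epsilon_0}\Big(\frac{\theta}{3\Delta_{\min}}\Big)^{1/\epsilon}.
$$

Together with the lower bounds quoted above, this shows that $\log K+1/\epsilon_0$ is the correct factor in both the minimax rate and the i.i.d. rate. Letting $\epsilon_0\to0$ shows that covering all exponents has an unbounded price. Our last result shows that this price can diverge as slowly as one wishes.

**Theorem 2.6.** *Let $g:[0,\infty)\to[0,\infty)$ be concave, nondecreasing and unbounded, with $g(x)\le\sqrt x$. Algorithm 2 takes only $K$ and $g$ as inputs. Under Assumption 2.1, for any $\epsilon\in(0,1]$, it guarantees*
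$$
R_T=O\big((\log K+g(T))^{\kappa}(\theta T)^{1/\alpha}\big).
$$
*If Assumption 2.2 also holds, then*
$$
R_T=O\bigg(\Lambda\Big(\frac{\theta}{\Delta_{\min}}\Big)^{1/\epsilon}+\Lambda^{\kappa}\Big(\frac{\theta C}{\Delta_{\min}}\Big)^{1/\alpha}\bigg),
$$
*where*
$$
\Lambda=\log K+g\big(\min\{T,N^\star\}\big),\qquad N^\star=\frac{C}{\Delta_{\min}}+\Big(\frac{\theta^{1/\epsilon}\log K}{\Delta_{\min}^{1+1/\epsilon}}\Big)^2 .
$$
*The implied constants depend only on $\epsilon$ and $g$.*

Since $N^\star$ does not involve $T$, the second bound is uniform in the horizon. Theorems 2.5 and 2.6 are proved in Appendices A and C.

**Notation.** The instantaneous regret is $r_t(i)=\langle p_t,\ell_t\rangle-\ell_t(i)$. We set $w_t(i)=1-p_t(i)$ and call $W_t(i)=\sum_{s\le t}w_s(i)$ the *clock* of expert $i$. We write $x_+=\max\{x,0\}$ and
$$
h_a(x)=\min\{x^2/a,\,|x|\}\quad(a>0),\qquad h_0(x)=|x|.
$$
The quantity $h_a(x)$ is nonincreasing in $a$ and nondecreasing in $|x|$. For $a>0$ it is at most $a^{-\epsilon}|x|^{\alpha}$.

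## 3 Related Work

| Algorithm | Exponents | Inputs besides $K$ | Worst case | Gap-dependent |
|---|---|---|---|---|
| Moulin et al. (2025), FTRL | $\epsilon=1$ | none | $\log K$ | no bound |
| Moulin et al. (2025), OMD | $\epsilon=1$ | $T$ | $\log(KT)$ | $\log(KT)$ |
| Shibukawa and Ito (2026), FTRL | all | none | $\log K$ | no bound |
| Shibukawa and Ito (2026), OMD | all | none | $\log(KT)$ | $\log(KT)$ |
| Shibukawa and Ito (2026), Shannon-FTRL | the given one | $\epsilon,\theta$ | $\log K$ | $\log K$ |
| **Algorithm 1** | $\epsilon\ge\epsilon_0$ | $\epsilon_0$ | $\log K+1/\epsilon_0$ | $\log K+1/\epsilon_0$ |
| **Algorithm 2** | all | $g$ | $\log K+g(T)$ | $\log K+g(N^\star)$ |

*Table 1. The factor $\Lambda$ in the worst-case bound $\Lambda^\kappa(\theta T)^{1/\alpha}$ and in the gap-dependent bound $\Lambda(\theta/\Delta_{\min})^{1/\epsilon}$ for $C=0$. FTRL is follow the regularized leader and OMD is online mirror descent.*

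**Experts with heavy tails.** The two papers in Table 1 are the closest to ours, and we build on both. From Moulin et al. (2025) we take the overall design: FTRL with the multi-scale entropy of Bubeck et al. (2019), scales with a shared and an individual part, and coordinate-wise clipping of instantaneous regrets. Their clipping develops ideas of Cutkosky (2019) and Orseau and Hutter (2021). From Shibukawa and Ito (2026) we take the use of $h_a$ to update a scale without knowing $\epsilon$, which is related to AdaHedge (de Rooij et al., 2014). Our rule for the individual scales and its analysis are new. Shibukawa and Ito also give a separate adaptive algorithm for i.i.d. losses, whose gap-dependent bound has an additional doubly logarithmic term.

**Bounded losses.** For losses in a known interval, horizon-free gap-dependent regret follows from second-order bounds (Gaillard et al., 2014). It is also attained by Hedge with a decreasing learning rate (Mourtada and Gaïffas, 2019; Amir et al., 2020; Ito, 2021). As in Ito's analysis, we weight each increase of the regularizer by the entropy of the current prediction.

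**Adaptation in heavy-tailed bandits.** With bandit feedback, unknown moments cannot in general be handled at the known-parameter rate (Genalti et al., 2024). Ashutosh et al. (2021) use slowly growing parameters to avoid moment information. Do and Nguyen (2026) find, for a bandit adaptation problem, a price that is unbounded but may diverge arbitrarily slowly. Theorems 2.5 and 2.6 show a phenomenon of the same kind with full information, where exploration plays no role. Setting a threshold by an order statistic is familiar from trimmed means (Lugosi and Mendelson, 2021).

## 4 Obstacles to Removing the Horizon

### 4.1 Pathwise Second-Order Bounds

Let $V_T(i)=\sum_{t\le T}r_t(i)^2$ and $\bar V_T=\sum_{t\le T}\sum_ip_t(i)r_t(i)^2$. Moulin et al. (2025) derive their best-of-both-worlds theorem from the inequality
$$
\sum_{t=1}^Tr_t(i)\le\gamma\sqrt{\bar V_T+V_T(i)}\qquad\text{for all }i, \tag{1}
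$$
which they prove for every loss sequence with $\gamma=O(\sqrt{\log(KT)})$. Proving (1) with $\gamma=O(\sqrt{\log K})$ would give Corollary 2.4, but this is impossible.

**Proposition 4.1.** *Let $K=2$, $\gamma\ge1$, $n=\lfloor32\gamma^2\rfloor+1$ and $T\ge n(2n^2)^{3^n}$. Against any algorithm, an adaptive adversary with losses in $[-1,1]$ can force (1) to fail.*

Thus (1) requires $\gamma=\Omega(\sqrt{\log\log T})$. The adversary, described in Appendix A.1, gives an expert a large gain at exactly the moment when its weight has become small. A conditional moment bound limits such timing, because a very large value must be unlikely in every round. Our analysis exploits this.

### 4.2 Unknown Moment Order

Theorem 2.5 comes from a simple ambiguity. Expert 1 always has loss $0$. Expert 2 has loss $1$, except in rare rounds in which it gains about $M$.

If these gains have probability $2/M$, then expert 2 is better and the variance is of order $M$. A learner with regret at most $\sqrt{\Lambda\theta T}$ must then move to expert 2 after $O(\Lambda)$ gains.

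If the gains have probability of order $M^{-1-\epsilon_0}$, then expert 1 is better and the moment of order $1+\epsilon_0$ is bounded. The same observations now occur with probability about $M^{-O(\Lambda\epsilon_0)}$, and moving to expert 2 costs about $M$. The regret is therefore polynomial unless $\Lambda=\Omega(1/\epsilon_0)$. Appendix A.2 makes this argument precise.

**Corollary 4.2.** *Suppose an algorithm is $\epsilon_0$-consistent for every $\epsilon_0\in(0,1]$. Then for no $\epsilon\in(0,1]$ and no constant $\gamma=\gamma(\epsilon,K)$ does it satisfy $R_T\le\gamma(\theta T)^{1/\alpha}$ for all $T$, all $\theta$ and all i.i.d. environments obeying Assumption 2.1. The same holds for the bound $R_T\le\gamma(\theta/\Delta_{\min})^{1/\epsilon}$. In particular, no algorithm attains the optimal gap-dependent rate for all $\epsilon$ and $\theta$.*

*Proof.* Either bound contradicts Theorem 2.5 once $\epsilon_0$ is small enough in terms of $\gamma$ and $\epsilon$. For the last claim, an algorithm with the optimal gap-dependent rate at exponent $\epsilon_0$ is $\epsilon_0$-consistent. ∎

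## 5 Algorithms

### 5.1 FTRL with Drifting Scales

Each expert $i$ has a scale $b_t(i)$, which is both its inverse learning rate and its clipping threshold. Raising the scale of a poor expert restores its weight, so one outlier should not raise it much. Yet an expert that repeatedly makes large gains needs a large scale soon, since otherwise those gains are clipped away. We meet both needs by letting the scale drift gradually toward the $L$-th largest observation.

> **Algorithm 1: Drift-FTRL**
>
> **Inputs:** $K\ge2$ and an integer $L\ge\max\{4,\log K\}$.
>
> **Initialize:** $a_1=0$, and $b_1(i)=S_0(i)=0$ for all $i$.
>
> For $t=1,2,\dots$, with each step applied to all $i\in[K]$:
>
> 1. If $a_t=0$, play the uniform distribution. Otherwise play
> $$p_t(i)=\frac1K\exp\Big(\frac{S_{t-1}(i)-\lambda_t}{b_t(i)}\Big),$$
> where $\lambda_t\in\mathbb R$ makes the weights sum to one.
> 2. Observe $\ell_t$ and set $S_t(i)=S_{t-1}(i)+\min\{r_t(i),b_t(i)\}$.
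> 3. *Shared scale.* Set $a_{t+1}=a_t+\frac1L\sum_{k}p_t(k)\,h_{a_t}(r_t(k))$.
> 4. *Clipping step.* Set $c_t(i)=\frac1L\,b_t(i)\,\mathbf 1\{r_t(i)>b_t(i)\}$.
> 5. *Drift.* Let $m_t(i)$ be the $L$-th largest of $|r_1(i)|,\dots,|r_t(i)|$, or $0$ if $t<L$. Set
> $$d_t(i)=\frac{w_t(i)}{W_t(i)}\big(m_t(i)-b_t(i)\big)_+ .$$
> 6. Set $b_{t+1}(i)=b_t(i)+(a_{t+1}-a_t)+c_t(i)+d_t(i)$.

The algorithm is well defined because $b_t(i)\ge a_t$ and $W_t(i)\ge w_1(i)\ge1/2$. The sum of the weights in step 1 decreases continuously from $\infty$ to $0$ as a function of $\lambda_t$, so $\lambda_t$ is unique and can be found by a line search. Multiplying all losses by a positive constant leaves the predictions unchanged.

Theorem 2.3 follows from the next result, in which the clock of the comparator replaces the horizon. A *random horizon* is a bounded random integer $T\ge1$ such that $\{t\le T\}\in\mathcal F_t$ for all $t$.

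**Theorem 5.1.** *Suppose Assumption 2.1 holds. For every random horizon $T$ and every expert $j$, Algorithm 1 satisfies:*

*(a) $R_T(j)\le108\,L^\kappa(\theta\,\mathbb ET)^{1/\alpha}$;*

*(b) $R_T(j)\le108\,L^\kappa\big(\theta\,\mathbb EW_T(j)\big)^{1/\alpha}$, provided that $\epsilon L\ge4$.*

*Proof sketch.* The full proof is in Appendix B. For (b), let $N=\mathbb EW_T(j)$ and let $B=2(\theta N/L)^{1/\alpha}$ be the ideal scale. We aim for regret $O(LB)$. The shared scale and the scale of $j$ both have expectation $O(B)$. Two costs remain.

The first is the amount clipped from expert $j$. Consider gains of size about $2^{-n}B$. After $L$ of them, the drift starts to pull $b_t(j)$ toward this level. During the next $4^{-n}N$ units of the clock, the moment bound allows only $L$ further such gains in expectation. By then the scale is within a factor of about $4^n$ of the level, however small it was before, and $O(nL)$ clipping steps close the gap. The total cost is of order $\sum_nnL2^{-n}B=O(LB)$.

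The second is the growth of the scales of the other experts. Each increase is weighted, up to a factor $O(L)$, by a power of $Kp_t(i)$ close to one. The drift is spread over many rounds, so it is costly only if the expert keeps a substantial weight over many rounds, and this advances the clock of $j$. To compare the two effects we use Hölder's inequality, together with the fact that the $L$-th largest observation has a finite $L$-th moment. The resulting series over dyadic blocks of time converges when $\epsilon L\ge4$.

### 5.2 Algorithm for Arbitrary Moment Order

To cover every $\epsilon$ we let $L$ grow, but only when *all* clocks have advanced. Restarts therefore stop once the learner has settled on one expert.

> **Algorithm 2: Drift-FTRL with restarts**
>
> **Inputs:** $K\ge2$ and a function $g$ as in Theorem 2.6.
>
> Let $k_0$ be the least integer with $2^{k_0}\ge\max\{4,\log K\}$. Let $n_k$ be the least positive integer with $g(n_k)\ge2^{k+1}$.
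>
> For epochs $k=k_0,k_0+1,\dots$, run a fresh copy of Algorithm 1 with $L=2^k$. End the epoch after the first round in which all $K$ clocks of this copy are at least $n_k$.

Theorem 5.1(b) applies to every epoch with $2^k\ge4/\epsilon$. Appendix C shows that the finitely many earlier epochs obey the same bound, up to an additive term $\theta^{1/\alpha}$ times a constant depending on $\epsilon$ and $g$.

## 6 Future Work

Our results concern linear losses. Moulin et al. (2025) also prove an $O((Y^2+\sigma)\log(KT))$ bound for the squared loss, with predictions bounded by $Y$ and outcomes of second moment at most $\sigma$. That proof uses (1), and we do not know whether its $\log T$ can be removed. It would also be interesting to know whether (1) holds with $\gamma=O(\sqrt{\log K+\log\log T})$, which would match Proposition 4.1. Finally, all our upper bounds are in expectation, and we have not determined the price of adaptation for high-probability bounds.

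## Appendix A. Technical Results for Section 4

### A.1 Proof of Proposition 4.1

Use losses $\ell_t=(0,y_t)$ and write $q_t=p_t(2)$. Then $r_t(1)=q_ty_t$ and $r_t(2)=-(1-q_t)y_t$, so
$$
\bar V_T+V_T(1)=\sum_tq_ty_t^2,\qquad \bar V_T+V_T(2)=\sum_t(1-q_t)y_t^2 .
$$
For $0\le k\le n$ let $\delta_k=(2n^2)^{-3^{n-k}}$. Thus $\delta_{k-1}=\delta_k^3$ and $\delta_k\le1/(2n^2)$.

The adversary plays phases $k=1,\dots,n$. In phase $k$ it sets $y_t=\delta_0$ if $q_t>\delta_k$. Otherwise it sets $y_t=-1$, which completes the phase. If some phase accumulates $1/(2\delta_0)$ rounds of the first kind, the adversary stops. After stopping, or after phase $n$, all losses are zero. At most $n/(2\delta_0)\le T$ rounds have nonzero losses.

If the adversary stops in phase $k$, then
$$
\sum_tr_t(1)\ge\frac{\delta_k}2-n\delta_{k-1}\ge\frac{\delta_k}4,\qquad
\bar V_T+V_T(1)\le\frac{n\delta_0}2+n\delta_{k-1}\le2n\delta_k^3\le\frac{\delta_k^2}n .
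$$
Since $\gamma/\sqrt n<1/4$, inequality (1) fails for expert 1.

Otherwise all $n$ phases are completed. Each adds at least $(1-\delta_k)-1/2\ge1/4$ to the regret against expert 2, and at most $2$ to $\bar V_T+V_T(2)$. Since $n/4>\gamma\sqrt{2n}$, inequality (1) fails for expert 2. ∎

### A.2 Proof of Theorem 2.5

Let $M=8\epsilon_0T$, with $T$ large enough that $M\ge4$. Let
$$
\ell_t(1)=0,\qquad \ell_t(2)=1-M\xi_t,\qquad \ell_t(i)=1\quad(i\ge3),
$$
where the $\xi_t$ are i.i.d. Bernoulli variables. Put $Y=\frac1T\sum_{t\le T}p_t(2)\in[0,1]$. We compare two environments.

- Under $P$, the mean of $\xi_t$ is $q_0=\frac12M^{-1-\epsilon_0}$. Expert 1 is best, $\Delta_{\min}\ge1/2$, and all moments of order $1+\epsilon_0$ are at most $2$. The regret satisfies $R_T^P\ge\frac T2\,\mathbb E_PY$.
- Under $Q$, the mean of $\xi_t$ is $q_1=2/M$. Expert 2 is best, with mean loss $-1$, and $\Delta_{\min}=1$. Assumption 2.1 holds with $\theta=3M^\epsilon$. The regret satisfies $R_T^Q\ge T(1-\mathbb E_QY)$.

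Let $\mathrm{kl}$ denote the relative entropy between Bernoulli laws. The data-processing inequality gives $\mathrm{kl}(\mathbb E_QY,\mathbb E_PY)\le\mathrm{KL}(Q\|P)$ for every $[0,1]$-valued $Y$ (Garivier et al., 2019, Lemma 1). The learner's randomization has the same law in both environments, and $q_1\ge q_0$, so
$$
\mathrm{kl}(\mathbb E_QY,\mathbb E_PY)\le T\,\mathrm{kl}(q_1,q_0)\le Tq_1\log\frac{q_1}{q_0}=\frac{\log(4M^{\epsilon_0})}{4\epsilon_0}.
$$

Suppose that $R_T^Q<T/2$, so that $\mathbb E_QY>1/2$. The inequality $\mathrm{kl}(x,y)\ge x\log(1/y)-\log2$ then gives
$$
\mathbb E_PY\ge\tfrac14\,(4M^{\epsilon_0})^{-1/(2\epsilon_0)},
\qquad\text{and hence}\qquad
R_T^P\ge\frac{2^{-1/\epsilon_0}}{8\sqrt{8\epsilon_0}}\,\sqrt T .
$$
For large $T$ this contradicts $\epsilon_0$-consistency. Therefore $R_T^Q\ge T/2$ for all large $T$.

It remains to express $T/2$ in the parameters of $Q$. Since $M=(\theta/3)^{1/\epsilon}$ and $\Delta_{\min}=1$,
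$$
\frac T2=\frac1{16\epsilon_0}\Big(\frac\theta{3\Delta_{\min}}\Big)^{1/\epsilon}.
$$
Also, $\kappa\le1/2$ gives $3^{1-\kappa}8^\kappa\le\sqrt{24}<5$, so
$$
(\theta T)^{1/\alpha}=3^{1-\kappa}(8\epsilon_0)^\kappa\,T\le5\,\epsilon_0^\kappa\,T .
$$
These two displays yield the claimed bounds. ∎

## Appendix B. Regret Analysis for Drift-FTRL

We first record three properties of Algorithm 1.

- The sequences $a_t$, $b_t(i)$ and $m_t(i)$ are nondecreasing, and $b_t(i)=a_t+\sum_{s<t}(c_s(i)+d_s(i))$.
- If $a_t=0$, then all earlier instantaneous regrets vanish, so $S_{t-1}=b_t=0$.
- The total drift never exceeds its target:
$$
\sum_{s\le t}d_s(i)\le m_t(i). \tag{2}
$$
Indeed, if $d_t(i)>0$, the sum is at most $b_t(i)+(m_t(i)-b_t(i))$. If $d_t(i)=0$, the claim follows by induction.

### B.1 A Pathwise Decomposition

Let $x_t(i)=Kp_t(i)$ and $\rho=L/(L+1)$. Define
$$
J(i)=\sum_{t=1}^Tc_t(i)\min\{1,\,4L\,x_t(i)^{\rho}\},\qquad
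D(i)=\sum_{t=1}^{T-1}d_t(i)\min\{1,\,L\,x_{t+1}(i)^{1-1/L}\}.
$$

**Lemma B.1.** *For every loss sequence, every $T$ and every $j$,*
$$
\sum_{t=1}^Tr_t(j)\le\sum_{t=1}^T\big(r_t(j)-b_t(j)\big)_++b_{T+1}(j)\log K+(L+1)a_{T+1}+\frac1K\sum_{i\ne j}\big(J(i)+D(i)\big).
$$

*Proof.* Let $\varphi(x)=x(1-\log x)$, with $\varphi(0)=0$. For $S\in\mathbb R^K$ and $b\in\mathbb R^K_{\ge0}$ define
$$
\Phi(S,b)=\max_{p\in\mathcal P}\Big\{\langle p,S\rangle+\frac1K\sum_ib(i)\,\varphi(Kp(i))\Big\}.
$$
For $x\ge0$ we have $xy+\varphi(x)\le e^y$, with equality at $x=e^y$. Hence, if all $b(i)>0$, then for every $\lambda\in\mathbb R$,
$$
\Phi(S,b)\le\lambda+\frac1K\sum_ib(i)\exp\Big(\frac{S(i)-\lambda}{b(i)}\Big). \tag{3}
$$
If $a_t>0$, equality holds at $(S_{t-1},b_t,\lambda_t)$, and $p_t$ attains the maximum defining $\Phi(S_{t-1},b_t)$. If $a_t=0$, the objective is identically zero, so $p_t$ is again a maximizer.

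**Step 1: the new loss and the clipping step.** We claim that
$$
\Phi(S_t,b_t+c_t)-\Phi(S_{t-1},b_t)\le L(a_{t+1}-a_t)+\frac1K\sum_ic_t(i)\min\{1,4Lx_t(i)^\rho\}. \tag{4}
$$
If $a_t=0$, then $b_t=c_t=0$ and $S_t\le S_{t-1}$ coordinate-wise, so the left side is nonpositive.

Otherwise apply (3) to $(S_t,b_t+c_t)$ with $\lambda=\lambda_t$. Fix a coordinate, drop the indices $t$ and $i$, and put $z=\min\{r/b,1\}$. If $r\le b$, the summand in (3) is $bxe^z$. If $r>b$, then $z=1$ and $b+c=b/\rho$, so the summand is
$$
\frac b\rho(ex)^\rho=bxe^z+b\Big(\frac{(ex)^\rho}\rho-ex\Big).
$$
The last bracket is at most $1/L$, because $y^\rho\le\rho y+1-\rho$ for $y\ge0$. It is also at most $\frac54ex^\rho\le4x^\rho$. In both cases the summand is therefore at most $bxe^z+c\min\{1,4Lx^\rho\}$.

Now subtract $\Phi(S_{t-1},b_t)=\lambda_t+\sum_ip_t(i)b_t(i)$. To prove (4), it remains to bound the $p_t$-average of $b(e^z-1)$. For $z\le1$ we have $e^z-1\le z+\min\{z^2,|z|\}$. Since $bz\le r$, $|bz|\le|r|$ and $b\ge a_t$,
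$$
b(e^z-1)\le bz+h_b(bz)\le r+h_{a_t}(r).
$$
The $p_t$-average of the right side equals $L(a_{t+1}-a_t)$, because $\langle p_t,r_t\rangle=0$.

**Step 2: the shared scale and the drift.** We have $\varphi(x)\le1$. For $x>0$ we also have $Lx^{-1/L}\ge L-\log x\ge1-\log x$, so $\varphi(x)\le Lx^{1-1/L}$. The prediction $p_{t+1}$ attains $\Phi(S_t,b_{t+1})$ and is feasible for $\Phi(S_t,b_t+c_t)$. Therefore
$$
\begin{aligned}
\Phi(S_t,b_{t+1})-\Phi(S_t,b_t+c_t)
&\le\frac1K\sum_i\big(a_{t+1}-a_t+d_t(i)\big)\varphi(x_{t+1}(i))\\
&\le a_{t+1}-a_t+\frac1K\sum_id_t(i)\min\{1,Lx_{t+1}(i)^{1-1/L}\}.
\end{aligned}\tag{5}
$$

**Step 3: summation.** Sum (4) over $t\le T$ and (5) over $t<T$, and use $\Phi(S_0,b_1)=0$. Evaluating the final objective at the point mass on $j$ gives
$$
S_T(j)+\big(b_T(j)+c_T(j)\big)(1-\log K)\le\Phi(S_T,b_T+c_T)\le(L+1)a_{T+1}+\frac1K\sum_i\big(J(i)+D(i)\big).
$$
The term $i=j$ is absorbed by the left side, since $J(j)+D(j)\le b_T(j)+c_T(j)$. The lemma now follows from $b_T(j)+c_T(j)\le b_{T+1}(j)$ and $\sum_tr_t(j)=S_T(j)+\sum_t(r_t(j)-b_t(j))_+$. ∎

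### B.2 Adversarial Environments

From now on Assumption 2.1 holds and $T$ is a random horizon. Put $\nu=2^\alpha\theta$, so that $\mathbb E_t|\ell_t(k)-\ell_t(i)|^\alpha\le\nu$. Jensen's inequality gives
$$
\mathbb E_t|r_t(i)|^\alpha\le\sum_{k\ne i}p_t(k)\,\mathbb E_t|\ell_t(k)-\ell_t(i)|^\alpha\le\nu\,w_t(i). \tag{6}
$$
For every $j$ we also have
$$
\sum_ip_t(i)w_t(i)\le w_t(j)+\sum_{i\ne j}p_t(i)=2w_t(j). \tag{7}
$$

Fix an expert $j$ and any number $N\ge\mathbb EW_T(j)$. Define $B=(\nu N/L)^{1/\alpha}$, so that
$$
\nu NB^{-\epsilon}=LB=2L^\kappa(\theta N)^{1/\alpha}. \tag{8}
$$
Let
$$
Z=\frac1L\sum_{t\le T}|r_t(j)|\,\mathbf 1\{|r_t(j)|>B\},\qquad
\bar Z=\frac1L\sum_{t\le T}\sum_ip_t(i)\,h_B(r_t(i)).
$$
Since $|x|\mathbf 1\{|x|>B\}\le h_B(x)\le B^{-\epsilon}|x|^\alpha$ and $\{t\le T\}\in\mathcal F_t$, equations (6)–(8) give
$$
\mathbb EZ\le B,\qquad\mathbb E\bar Z\le2B. \tag{9}
$$

**Lemma B.2 (scales).** *We have $\mathbb Ea_{T+1}\le4B$ and $\mathbb Eb_{T+1}(j)\le9B$.*

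*Proof.* Let $\tau\le T$ be the last round with $a_\tau\le B$. In round $\tau$ use $h_{a_\tau}(x)\le|x|\le B+h_B(x)$. In later rounds use $h_{a_t}\le h_B$. This gives $a_{T+1}\le B+B/L+\bar Z$, and the first claim follows from (9).

Next consider the clipping steps of expert $j$. If $\sigma\le T$ is the last round with $b_\sigma(j)\le B$, the steps up to round $\sigma$ sum to at most $b_\sigma(j)+c_\sigma(j)\le2B$. Any later nonzero step occurs when $r_t(j)>b_t(j)>B$, and is at most $r_t(j)/L$. Hence $\sum_{t\le T}c_t(j)\le2B+Z$.

Finally, if $m_T(j)>B$, then at least $L$ terms of the sum defining $Z$ are at least $m_T(j)$, so $m_T(j)\le Z$. By (2), $\sum_{t\le T}d_t(j)\le B+Z$. Altogether $b_{T+1}(j)\le a_{T+1}+3B+2Z$, and (9) completes the proof. ∎

**Lemma B.3 (cost of clipping).** *We have $\mathbb E\sum_{t\le T}(r_t(j)-b_t(j))_+\le21LB$.*

*Proof.* We drop the argument $j$. Rounds with $r_t>B$ contribute at most $LZ$. For $n\ge1$ put
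$$
u=2^{-n}B,\qquad s=4^{-n}N,
$$
and let $G_n$ count the rounds $t\le T$ with $u<r_t\le2u$ and $r_t>b_t$. Call a round *large* if $|r_t|>u$. Let $\tau$ be the $L$-th large round, and let $\tau'$ be the first round $t>\tau$ with $W_t-W_\tau>s$. Each is $\infty$ if no such round occurs by time $T$. We split the rounds $t\le T$ into four groups.

*Rounds $t\le\tau$.* At most $L$ of these are large.

*Rounds $\tau<t<\tau'$.* Membership of $t$ in this group is $\mathcal F_t$-measurable, because $\{\tau<t\}$ and $W_t$ are. The values $w_t$ over the group sum to at most $s$. By (6) and Markov's inequality, the expected number of large rounds in the group is at most
$$
\nu su^{-\alpha}=L\,2^{n\alpha}4^{-n}\le L .
$$

*Round $\tau'$.* This adds at most one to $G_n$.

*Rounds $t>\tau'$.* Suppose that this group is nonempty. We claim that
$$
b_{\tau'+1}\ge\frac{us}{2W_T}.
$$
If $b_{\tau'+1}\ge u/2$, this holds because $s\le W_T$. Otherwise $m_t-b_t\ge u/2$ for all $\tau<t\le\tau'$, since $m_t>u$ from round $\tau$ on. Then $d_t\ge w_tu/(2W_T)$ in each of these rounds, and summing proves the claim.

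Suppose that $k\ge1$ rounds of the group are counted by $G_n$. Each multiplies the scale by at least $1+1/L\ge2^{1/L}$, and the last one starts with $b_t<2u$. Hence $2^{(k-1)/L}\le4W_T/s$. Using $\log_2x\le x$, we obtain
$$
k\le1+L\big(2+2n+W_T/N\big).
$$
This bound is trivially true when $k=0$.

Adding the four groups and using $\mathbb EW_T\le N$ gives $\mathbb EG_n\le2L+2+L(2n+3)\le L(2n+6)$. Each round counted by $G_n$ costs at most $2^{1-n}B$. The expected total is therefore at most
$$
LB+\sum_{n\ge1}2^{1-n}B\cdot L(2n+6)=21LB. \qquad\blacksquare
$$

Combine Lemmas B.1–B.3, using $\log K\le L$ and $4(L+1)\le5L$. This gives
$$
R_T(j)\le35LB+\frac1K\sum_{i\ne j}\mathbb E\big[J(i)+D(i)\big]. \tag{10}
$$

*Proof of Theorem 5.1(a).* Take $N=\mathbb ET$. This choice is admissible for every expert, so Lemma B.2 gives $\mathbb E[J(i)+D(i)]\le\mathbb Eb_{T+1}(i)\le9B$ for all $i$. By (10), $R_T(j)\le38LB$, and (8) gives the claim. ∎

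### B.3 Self-Bounded Environments

Now assume $\epsilon L\ge4$ and take $N=\mathbb EW_T(j)$. The other experts are tied to the clock of $j$ through the identity
$$
\frac1K\sum_{i\ne j}x_t(i)=w_t(j). \tag{11}
$$

**Lemma B.4 (clipping steps of the other experts).** *We have $\frac1K\sum_{i\ne j}\mathbb EJ(i)\le10LB$.*

*Proof.* Fix $i\ne j$ and drop the argument $i$. As in Lemma B.2, rounds with $b_t\le B$ contribute at most $2B$ to $J$.

In the other rounds put $y_t=b_t/B>1$ and $\chi_t=\mathbf 1\{r_t>b_t\}$. For $x\ge0$ and $y\ge1$,
$$
x^\rho\le xy^\epsilon+y^{-\epsilon L}\le xy^\epsilon+y^{-2}.
$$
Indeed, if $x\le y^{-\epsilon(L+1)}$ then $x^\rho\le y^{-\epsilon L}$, and otherwise $x^\rho=x\cdot x^{-1/(L+1)}\le xy^\epsilon$. Round $t$ therefore contributes at most
$$
4b_t\chi_tx_t^\rho\le4B^{-\epsilon}b_t^{\alpha}\chi_tx_t+4B\chi_t/y_t .
$$

By (6), $\mathbb E_t\chi_t\le\nu b_t^{-\alpha}$, so the first term has conditional expectation at most $4\nu B^{-\epsilon}x_t$. Sum over $t$ and apply $\frac1K\sum_{i\ne j}\mathbb E$. By (11) and (8), the result is at most $4LB$.

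Each round with $\chi_t=1$ multiplies $y_t$ by at least $1+1/L$. The second terms therefore sum to at most $4B\sum_{k\ge0}(1+1/L)^{-k}=4(L+1)B$.

The total is at most $8LB+6B\le10LB$. ∎

For $s>0$ let $m_i^*(s)=\max\{m_t(i):t\le T,\ W_t(i)\le s\}$, where the maximum of the empty set is $0$.

**Lemma B.5 (order statistics).** *For every $i$ and every $s>0$, we have $\big(\mathbb E[m_i^*(s)^L]\big)^{1/L}\le4(\nu s/L)^{1/\alpha}$.*

*Proof.* Let $u_0=(e\nu s/L)^{1/\alpha}$ and $u\ge u_0$. Put
$$
\xi_t=\mathbf 1\{t\le T,\ W_t(i)\le s,\ |r_t(i)|>u\},\qquad\mu=\nu su^{-\alpha}\le L/e .
$$
The first two conditions defining $\xi_t$ are $\mathcal F_t$-measurable. Thus (6) gives $\sum_t\mathbb E_t\xi_t\le\mu$ almost surely.

For $v\ge1$ we have $\mathbb E_tv^{\xi_t}\le\exp((v-1)\mathbb E_t\xi_t)$. The partial products of $v^{\xi_t}\exp(-(v-1)\mathbb E_t\xi_t)$ therefore form a supermartingale, and $\mathbb E\,v^{\sum_t\xi_t}\le e^{(v-1)\mu}$. Taking $v=L/\mu$ and applying Markov's inequality,
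$$
\mathbb P\big(m_i^*(s)>u\big)\le\mathbb P\Big(\sum_t\xi_t\ge L\Big)\le\Big(\frac{e\mu}L\Big)^L=\Big(\frac{u_0}u\Big)^{\alpha L}.
$$
Integrating the tail gives
$$
\mathbb E[m_i^*(s)^L]\le u_0^L+\int_{u_0}^\infty Lu^{L-1}\Big(\frac{u_0}u\Big)^{\alpha L}du=u_0^L\Big(1+\frac1\epsilon\Big)\le u_0^L\Big(1+\frac L4\Big)\le\Big(\frac54u_0\Big)^L .
$$
The claim follows because $\frac54e^{1/\alpha}\le4$. ∎

**Lemma B.6 (drift of the other experts).** *We have $\frac1K\sum_{i\ne j}\mathbb ED(i)\le9LB$.*

*Proof.* By (2), the rounds with $W_t(i)\le N$ contribute at most $m_i^*(N)$ to $D(i)$. By Lemma B.5, this has expectation at most $4B\le LB$.

For the remaining rounds, let $q=1-1/L$, and for $n\ge1$ define
$$
I_n(i)=\{t<T:\ 2^{n-1}N<W_t(i)\le2^nN\},
$$
$$
X_n(i)=\frac1N\sum_{t\in I_n(i)}x_{t+1}(i),\qquad
\zeta_n=\frac1K\sum_{i\ne j}\mathbb EX_n(i).
$$
For each $i$ the blocks $I_n(i)$ are disjoint, so (11) gives $\sum_n\zeta_n\le1$.

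On $I_n(i)$ put $\omega_t=w_t(i)/(2^nN)$. These weights sum to at most one, each is at most $1/(2^nN)$, and $d_t(i)\le2\omega_t\,m_i^*(2^nN)$. By concavity of $x\mapsto x^q$, the block contributes to $D(i)$ at most
$$
2L\,m_i^*(2^nN)\sum_{t\in I_n(i)}\omega_t\,x_{t+1}(i)^q\le2L\,m_i^*(2^nN)\,\big(2^{-n}X_n(i)\big)^q .
$$

Apply Hölder's inequality with exponents $L$ and $1/q$ to the measure $\frac1K\sum_{i\ne j}\mathbb E$, whose total mass is less than one. By Lemma B.5, the $n$-th blocks contribute to $\frac1K\sum_{i\ne j}\mathbb ED(i)$ at most
$$
2L\cdot4B\,2^{n/\alpha}\cdot2^{-nq}\zeta_n^q\le8LB\,(2^{-n})^{1/L}\zeta_n^q .
$$
Here we used $q-1/\alpha=\kappa-1/L\ge\epsilon/2-1/L\ge1/L$. A second application of Hölder's inequality gives
$$
\sum_{n\ge1}(2^{-n})^{1/L}\zeta_n^q\le\Big(\sum_{n\ge1}2^{-n}\Big)^{1/L}\Big(\sum_{n\ge1}\zeta_n\Big)^q\le1 .
$$
The total is at most $LB+8LB$. ∎

*Proof of Theorem 5.1(b).* By (10) and Lemmas B.4 and B.6, $R_T(j)\le54LB$. By (8), this equals $108L^\kappa(\theta N)^{1/\alpha}$. ∎

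*Proof of Theorem 2.3.* The first bound is Theorem 5.1(a). For the second, let $N=\mathbb EW_T(i^\star)$ and $A=108L^\kappa\theta^{1/\alpha}$. Theorem 5.1(b) and Assumption 2.2 give
$$
R_T=R_T(i^\star)\le AN^{1/\alpha},\qquad\Delta_{\min}N\le R_T+C .
$$
If $R_T\le C$, then $R_T\le A(2C/\Delta_{\min})^{1/\alpha}$. If $R_T>C$, then $R_T\le A(2R_T/\Delta_{\min})^{1/\alpha}$, so $R_T^\epsilon\le2A^\alpha/\Delta_{\min}$. In both cases
$$
R_T\le\Big(\frac{2A^\alpha}{\Delta_{\min}}\Big)^{1/\epsilon}+A\Big(\frac{2C}{\Delta_{\min}}\Big)^{1/\alpha}. \tag{12}
$$
Substituting $A^\alpha=108^{1+\epsilon}L^\epsilon\theta$ completes the proof. ∎

## Appendix C. Proof of Theorem 2.6

Fix a deterministic horizon $T$ and an expert $j$. Let $E_k$ be the event that epoch $k$ starts by round $T$. Let $U_k$ be the sum of $w_t(j)$ over the rounds $t\le T$ of that epoch. Put $U=\sum_kU_k$ and $N=\mathbb EU$, so that $1/2\le N\le T$.

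Conditionally on the information at the start of an epoch, Assumption 2.1 still holds, and the length of the epoch truncated at $T$ is a random horizon. Theorem 5.1 can therefore be applied conditionally within each epoch.

**Step 1: epochs with $2^k\epsilon\ge4$.** By Theorem 5.1(b) and Hölder's inequality, the expected regret against $j$ in epoch $k$ is at most
$$
\Gamma_k=108\,\big(2^k\,\mathbb P(E_k)\big)^{\kappa}\big(\theta\,\mathbb EU_k\big)^{1/\alpha}.
$$

**Step 2: epochs with $2^k\epsilon<4$.** In this step, rounds and clocks are counted from the start of the epoch. Let $\tau$ be the first round $t$ with $\sum_{s\le t}p_s(j)\ge n_k$, or the last round of the truncated epoch if that comes earlier. Then $\tau$ is a random horizon, and
$$
\tau=W_\tau(j)+\sum_{s\le\tau}p_s(j)\le U_k+n_k+1 .
$$
Apply Theorem 5.1(a), Hölder's inequality and the subadditivity of $x\mapsto x^{1/\alpha}$. The expected regret up to round $\tau$ is at most
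$$
\Gamma_k+108\cdot2^k(n_k+1)\,\theta^{1/\alpha}.
$$

Suppose the epoch continues after $\tau$. Then every $i\ne j$ has $W_\tau(i)\ge\sum_{s\le\tau}p_s(j)\ge n_k$. Each later round $t$ of the epoch must therefore start with $W_{t-1}(j)<n_k$, so the values $w_t(j)$ over these rounds sum to at most $n_k+1$. Whether round $t$ is one of them is known before $\ell_t$ is drawn, and
$$
\mathbb E_tr_t(j)\le\sum_{i\ne j}p_t(i)\,\mathbb E_t|\ell_t(i)-\ell_t(j)|\le2\theta^{1/\alpha}w_t(j).
$$
Hence the expected regret over the whole epoch is at most $\Gamma_k+110\cdot2^k(n_k+1)\theta^{1/\alpha}$.

**Step 3: summing the epochs.** If an epoch $k>k_0$ starts, then epoch $k-1$ was completed. In that case $U\ge n_{k-1}$, and so $2^k\le g(U)$. Also $2^{k_0}\le6\log K$. Summing a geometric series gives $\sum_k2^k\mathbf 1_{E_k}\le12\log K+2g(U)$. By concavity of $g$,
$$
\sum_k2^k\,\mathbb P(E_k)\le12\log K+2g(N).
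$$
Hölder's inequality applied to $\sum_k\Gamma_k$ now yields
$$
R_T(j)\le108\big(12\log K+2g(N)\big)^\kappa(\theta N)^{1/\alpha}+110\,\theta^{1/\alpha}\sum_{k\ge2:\ 2^k<4/\epsilon}2^k(n_k+1).
$$
The last sum depends only on $\epsilon$ and $g$. Since $N\ge1/2$ and $K\ge2$, there is a constant $\gamma_1=\gamma_1(\epsilon,g)$ such that
$$
R_T(j)\le\gamma_1\big(\log K+g(N)\big)^\kappa(\theta N)^{1/\alpha}. \tag{13}
$$
The first claim of the theorem follows from $N\le T$.

**Step 4: self-bounded environments.** Take $j=i^\star$, and suppose first that $\Delta_{\min}N>2C$. Then Assumption 2.2 gives $R_T\ge\Delta_{\min}N/2$. Combining this with (13) and raising to the power $1/\kappa$,
$$
N\le(2\gamma_1)^{1/\kappa}\,\frac{\theta^{1/\epsilon}}{\Delta_{\min}^{1+1/\epsilon}}\,\big(\log K+g(N)\big).
$$
Since $N\ge1/2$ and $K\ge2$, we have $\log K+g(N)\le\log K+\sqrt N\le3\sqrt N\log K$. It follows that $N\le9(2\gamma_1)^{2/\kappa}N^\star$. If instead $\Delta_{\min}N\le2C$, then $N\le2N^\star$.

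In both cases $N\le\gamma_2\min\{T,N^\star\}$ for some $\gamma_2=\gamma_2(\epsilon,g)\ge1$. As $g$ is concave and nondecreasing with $g(0)=0$, we have $g(N)\le\gamma_2\,g(\min\{T,N^\star\})$. Thus (13) gives $R_T\le AN^{1/\alpha}$ with $A=\gamma_1(\gamma_2\Lambda)^\kappa\theta^{1/\alpha}$. The derivation of (12) applies with this value of $A$ and proves the second claim. ∎
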